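# A short proof of the excess risk bound for pattern-by-pattern LDA with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

Reyero Lobo (2023) bounded the excess risk of pattern-by-pattern linear discriminant analysis (LDA) when entries are missing at both training and prediction time. The setting is that of two balanced Gaussian classes with a known, common, positive definite covariance matrix. Entries are missing completely at random, each with the same probability $\eta<1$. We give a self-contained proof of this bound, with the same constants, in about one page. It combines the classical $L^1$ inequality for plug-in rules with the mean squared error of a scalar average. It requires no formula for the Bayes risk, no covariance between estimated coordinates, and no independence between missingness indicators. In the same setting, we deduce a bound valid for every sample size and depending on neither the class means nor $\eta$. The argument also gives short proofs of two companion bounds: one for isotropic covariance when both class means are sparse, and one for balanced Gaussian pattern mixtures with known covariances.

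**Keywords:** Missing values, linear discriminant analysis (LDA), plug-in classifier, excess risk, missing completely at random (MCAR).

**Notations.** We write $[d]=\{1,\dots,d\}$ and $a\wedge b=\min(a,b)$. The symbol $\lesssim$ hides a universal constant, and *p-b-p* stands for *pattern-by-pattern*. The norm $\|\cdot\|$ is Euclidean, and $\lambda_{\min}(A)$ is the least eigenvalue of $A$. For $J\subset[d]$, $x_J$ and $A_J$ are the subvector and the principal submatrix indexed by $J$. The binomial law is $\mathcal B(n,p)$. We set $\operatorname{sign}(t)=\mathbb 1_{t\ge0}-\mathbb 1_{t<0}$ and $0/0=0$. The class index $k$ ranges over $\{-1,1\}$.

## 1 Preliminaries on supervised classification

A classifier $g$ predicts a label $Y\in\{-1,1\}$ from an input $W\in\mathbb R^r$, and its risk is $\mathbb P(g(W)\ne Y)$. Given two centers $b=(b_1,b_{-1})$ and a positive definite matrix $S$, the associated LDA rule is

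$$
g_{b,S}(x):=\operatorname{sign}\Big((b_1-b_{-1})^\top S^{-1}\Big(x-\frac{b_1+b_{-1}}2\Big)\Big).\tag{1}
$$

The argument of the sign is the logarithm of the ratio of the densities of $\mathcal N(b_1,S)$ and $\mathcal N(b_{-1},S)$. The rule therefore selects the class with the larger density. This is the only property of (1) that we use.

## 2 Prediction with missing inputs

The input $X\in\mathbb R^d$ now comes with a missing pattern $M\in\{0,1\}^d$, where $M_j=1$ means that $X_j$ is hidden. With $\mathrm{obs}(m):=\{j:m_j=0\}$, a classifier only sees $Z:=(X_{\mathrm{obs}(M)},M)$.

The training sample $\mathcal D_n^\star=(X_{i,\mathrm{obs}(M_i)},M_i,Y_i)_{i\in[n]}$ comes from $n\ge1$ independent copies of $(X,M,Y)$, independent of the test point. We write $L(h):=\mathbb P(h(Z)\neq Y)$, where the probability includes the training sample. The Bayes classifier based on $Z$ is denoted by $h^\star$.

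**Setting.** The main result relies on three assumptions.

**Assumption 1** (MCAR). $M$ is independent of $(X,Y)$.

**Assumption 2** (Balanced LDA). For each $k$, $\mathbb P(Y=k)=1/2$ and $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$, where $\Sigma$ is known and positive definite.

**Assumption 3** (Constant missingness probability). For all $j\in[d]$, $\mathbb P(M_j=1)=\eta<1$.

Assumption 3 allows any dependence between $M_1,\dots,M_d$. Throughout, we set

$$
\|\mu\|_\infty:=\max_{k,j}|\mu_{k,j}|,\qquad \rho:=\frac{\max_{j\in[d]}\Sigma_{j,j}}{\lambda_{\min}(\Sigma)}\ge1 .
$$

### 2.1 (Classification) LDA with missing values

Cai and Zhang (2019) study LDA trained on incomplete data and applied to complete inputs. Reyero Lobo (2023) treats incomplete test inputs as well, following the p-b-p approach that Ayme et al. (2022) analyzed in regression. The main estimation result of that report is its Theorem 3.12, whose isotropic version is Theorem 3.10. It reappears as Theorem 5.6 of Reyero Lobo et al. (2024).

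The proof in the report, which is our point of comparison, has two parts.

1. It computes the errors of the Bayes and plug-in rules through the Gaussian distribution function, and compares the resulting expressions (Propositions 3.1 and 3.3 and Lemmas C.2 to C.4 there).
2. It computes every entry of the second-moment matrix of the estimation error, with three cases for each off-diagonal entry. It then bounds a trace using two Hadamard product decompositions, a comparison of inverse binomial moments and a trace inequality (Lemmas C.6, A.4 and A.5 there).

The second part uses the independence of the $M_j$, which the 2024 article lists as an assumption. We know of no shorter published proof.

### 2.2 (Classification) Plug-in rules

The excess risk of a plug-in rule is controlled by the $L^1$ errors of the estimated class densities. This fact is classical; see Devroye et al. (1996, Section 2.5). Bolatov et al. (2025) use it, in total variation form, for Gaussian mixture discriminant analysis with complete data. We borrow this idea, and prove the instance that we need in Lemma B.1.

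## 3 Contributions to LDA with missing values

### 3.1 Introduction

Given estimates $\nu=(\nu_1,\nu_{-1})$ of the class means, the p-b-p plug-in classifier is

$$
h_\nu(x_{\mathrm{obs}(m)},m):=g_{\nu_{\mathrm{obs}(m)},\,\Sigma_{\mathrm{obs}(m)}}(x_{\mathrm{obs}(m)}),\tag{2}
$$

where $\nu_{\mathrm{obs}(m)}:=(\nu_{1,\mathrm{obs}(m)},\nu_{-1,\mathrm{obs}(m)})$. If no coordinate is observed, it predicts $\operatorname{sign}(0)=1$. The following proposition reduces its analysis to scalar estimation problems.

**Proposition 3.1** (Coordinate-wise reduction). *Under Assumptions 1, 2 and 3, for any $\nu_1,\nu_{-1}\in\mathbb R^d$ that are measurable functions of $\mathcal D_n^\star$,*

$$
L(h_\nu)-L(h^\star)\le\frac1{\sqrt{2\pi\lambda_{\min}(\Sigma)}}\sum_{k=\pm1}\Big((1-\eta)\sum_{j=1}^d\mathbb E\big[(\nu_{k,j}-\mu_{k,j})^2\big]\Big)^{1/2}.
$$

*Proof.* See Appendix C.1. □

Two choices make the argument short. First, we compare densities rather than error probabilities, which replaces the first part of the original proof by one chain of inequalities. Second, we pass from the Mahalanobis norm to the Euclidean norm *before* taking expectations. Correlations between estimated coordinates then never appear, and the matrix computation of the second part is not needed. This costs nothing, since the target bound already involves $\lambda_{\min}(\Sigma)$.

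### 3.2 LDA estimation with missing values

Each coordinate of each class mean is estimated by the average of its available entries:

$$
N_{k,j}:=\sum_{i=1}^n\mathbb 1_{Y_i=k}\mathbb 1_{M_{i,j}=0},\qquad
\widehat\mu_{k,j}:=\frac1{N_{k,j}}\sum_{i=1}^nX_{i,j}\mathbb 1_{Y_i=k}\mathbb 1_{M_{i,j}=0},\tag{3}
$$

with $\widehat\mu_{k,j}=0$ when $N_{k,j}=0$. Let $\widehat h:=h_{\widehat\mu}$.

**Theorem 3.2** (Main bound; Reyero Lobo, 2023). *Under Assumptions 1, 2 and 3,*

$$
L(\widehat h)-L(h^\star)\le\frac2{\sqrt{2\pi}}\left(\Big(\frac{1+\eta}2\Big)^n\frac{\|\mu\|_\infty^2\,d\,(1-\eta)}{\lambda_{\min}(\Sigma)}+\frac{4\rho d}{n+1}\right)^{1/2}.
$$

*In particular, $L(\widehat h)-L(h^\star)\lesssim\sqrt{\rho d/n}$ for $n$ large enough.*

*Proof.* See Appendix C.2. □

The complete proof consists of Lemmas A.1 and B.1 and Appendices C.1 and C.2. Since $1/(n+1)\le1/n$, the statement contains Theorem 3.12 of the report. For $\Sigma=\sigma^2I_d$ we have $\rho=1$, and it is exactly Theorem 3.10 there.

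The proof also shows why the leading term does not depend on $\eta$. The variance of $\widehat\mu_{k,j}$ carries a factor $1/(1-\eta)$, but the test point reveals coordinate $j$ only with probability $1-\eta$. A similar cancellation removes the condition that $n$ be large.

**Corollary 3.3** (Uniform bound). *Under Assumptions 1, 2 and 3, for every $n\ge1$,*

$$
L(\widehat h)-L(h^\star)\le3\sqrt{\frac{\rho d}{n+1}}.
$$

*Proof.* See Appendix C.3. □

The next two subsections are further applications, and are not needed for Theorem 3.2.

### 3.3 LDA estimation under sparsity assumptions

**Assumption 4** (Sparse means). $\Sigma=\sigma^2I_d$ with $d\ge2$, and each of $\mu_1,\mu_{-1}$ has at most $s\ge1$ nonzero coordinates.

Let $\widetilde\mu_{k,j}:=\widehat\mu_{k,j}$ if $N_{k,j}>0$ and $|\widehat\mu_{k,j}|>2\sigma\sqrt{\log(d)/N_{k,j}}$. Otherwise, let $\widetilde\mu_{k,j}:=0$.

**Theorem 3.4** (Sparse p-b-p LDA). *Under Assumptions 1 to 4,*

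$$
L(h_{\widetilde\mu})-L(h^\star)\lesssim\left(\frac{s\log d}n+\frac{\|\mu\|_\infty^2}{\sigma^2}\Big(\frac{1+\eta}2\Big)^ns(1-\eta)\right)^{1/2}.
$$

*Proof.* See Appendix C.4. □

This is the bound of Theorem 3.13 of the report, under the conditions used in its proof. The assumption displayed there only asks that $\mu_1-\mu_{-1}$ be sparse. However, its Lemma C.7 takes both means to vanish off the support, and thresholds the absolute value. We make no claim when only the difference is sparse.

### 3.4 LDA under a Gaussian pattern mixture model

We now drop Assumptions 1 to 4, so that the data may be missing not at random. Let $p_m:=\mathbb P(M=m)$.

**Assumption 5** (Balanced pattern mixture). Whenever $p_m>0$, we have $\mathbb P(Y=k\mid M=m)=1/2$ and $X_{\mathrm{obs}(m)}\mid(M=m,Y=k)\sim\mathcal N(\mu_{m,k},\Sigma_m)$, where $\Sigma_m$ is known and positive definite.

Let $N_{m,k}$ count the training points with pattern $m$ and label $k$. Let $\widetilde\mu_{m,k}$ be the average of their observed vectors if $N_{m,k}>n\tau$, and $0$ otherwise. On pattern $m$, the classifier $\widetilde h$ applies (1) with centers $\widetilde\mu_{m,\pm1}$ and matrix $\Sigma_m$.

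**Theorem 3.5** (Pattern mixture p-b-p LDA). *Under Assumption 5, for any $\tau\ge\sqrt{d/n}$,*

$$
L(\widetilde h)-L(h^\star)\le\frac4{\sqrt{2\pi}}\sum_{m:\,p_m>0}\Big(1+\sum_{k=\pm1}\big\|\Sigma_m^{-1/2}\mu_{m,k}\big\|\Big)(\tau\wedge p_m).
$$

*Proof.* See Appendix C.5. □

Since $\|\Sigma_m^{-1/2}\mu_{m,k}\|\le\sqrt{d/\lambda_{\min}(\Sigma_m)}\,\|\mu_{m,k}\|_\infty$, this implies Theorem 3.16 of the report. It also shows that the additional exponential term in Theorem 5.10 of Reyero Lobo et al. (2024) can be omitted. The quantity $\sum_m\tau\wedge p_m$ is the pattern complexity of Ayme et al. (2022).

## 4 Conclusion

For balanced Gaussian classes with known covariance and MCAR entries, the excess risk bound of p-b-p LDA follows from an $L^1$ comparison of densities and a scalar variance computation. Both tools are classical, and the bound is due to Reyero Lobo (2023). What we add is the short derivation, its validity for dependent missingness indicators, the uniform bound of Corollary 3.3, and the slightly sharper form of Theorem 3.5. Unknown covariances and unbalanced classes are not treated here.

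## A Inequalities

The following bounds are standard (Devroye et al., 1996, Lemma A.2). The integral representation in the proof is that of Chao and Strawderman (1972).

**Lemma A.1** (Inverse binomial moment). *If $N\sim\mathcal B(n,p)$ with $p>0$, then*

$$
\mathbb E\Big[\frac1{N+1}\Big]\le\frac1{(n+1)p}\qquad\text{and}\qquad\mathbb E\Big[\frac{\mathbb 1_{N>0}}N\Big]\le\frac2{(n+1)p}.
$$

*Proof.* We have

$$
\mathbb E\Big[\frac1{N+1}\Big]=\int_0^1\mathbb E[t^N]\,dt=\int_0^1(1-p+pt)^n\,dt=\frac{1-(1-p)^{n+1}}{(n+1)p}.
$$

The second bound follows from $\mathbb 1_{N>0}/N\le2/(N+1)$. □

## B Gaussian vectors

**Lemma B.1** (LDA with inexact centers). *Let $Y$ be uniform on $\{-1,1\}$ and $W\mid Y=k\sim\mathcal N(a_k,S)$ in $\mathbb R^r$, with $S$ positive definite. For all centers $b=(b_1,b_{-1})$ and every classifier $g$,*

$$
\mathbb P(g_{b,S}(W)\ne Y)-\mathbb P(g(W)\ne Y)\le\frac1{\sqrt{2\pi}}\sum_{k=\pm1}\big\|S^{-1/2}(b_k-a_k)\big\|.
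$$

*Proof.* If $r=0$, both risks equal $1/2$. Otherwise, multiplying $W$, $a_k$ and $b_k$ by $S^{-1/2}$ reduces the claim to $S=I_r$. Let $\varphi$ be the density of $G\sim\mathcal N(0,I_r)$, and set

$$
f_a(x):=\varphi(x-a_1)-\varphi(x-a_{-1}),\qquad f_b(x):=\varphi(x-b_1)-\varphi(x-b_{-1}).
$$

The risk of any classifier $g$ is $\frac12-\frac12\mathbb E[Yg(W)]=\frac12-\frac14\int gf_a$. The rule $\widehat g:=g_{b,I_r}$ equals $\operatorname{sign}(f_b)$, so $(g-\widehat g)f_b\le0$ everywhere. As $|g-\widehat g|\le2$, the difference of the two risks is

$$
\frac14\int(g-\widehat g)f_a\le\frac14\int(g-\widehat g)(f_a-f_b)\le\frac12\sum_{k=\pm1}\int|\varphi(x-a_k)-\varphi(x-b_k)|\,dx .
$$

Finally, $\nabla\varphi(x)=-x\varphi(x)$, so for any $v\in\mathbb R^r$,

$$
\int|\varphi(x+v)-\varphi(x)|\,dx\le\int_0^1\!\!\int|v^\top\nabla\varphi(x+tv)|\,dx\,dt=\mathbb E|v^\top G|=\sqrt{2/\pi}\,\|v\|.
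$$

Taking $v=b_k-a_k$ concludes the proof. □

Averaged over the patterns and the training sample, this inequality gives Lemma C.4 of the report. Only its proof differs.

## C Proofs of Section 3

### C.1 Proof of Proposition 3.1

*Proof.* Condition on $\mathcal D_n^\star$ and on $M=m$. Then $\nu$ is fixed. By Assumptions 1 and 2, the pair $(X_{\mathrm{obs}(m)},Y)$ is distributed as in Lemma B.1, with $a_k=\mu_{k,\mathrm{obs}(m)}$ and $S=\Sigma_{\mathrm{obs}(m)}$.

Apply that lemma with $b_k=\nu_{k,\mathrm{obs}(m)}$ and $g=h^\star(\cdot,m)$. Since $S$ is a principal submatrix of $\Sigma$, its eigenvalues are at least $\lambda_{\min}(\Sigma)$. Hence $\|S^{-1/2}v\|\le\|v\|/\sqrt{\lambda_{\min}(\Sigma)}$ for all $v$. Taking expectations,

$$
L(h_\nu)-L(h^\star)\le\frac1{\sqrt{2\pi\lambda_{\min}(\Sigma)}}\sum_{k=\pm1}\mathbb E\Bigg[\Big(\sum_{j=1}^d\mathbb 1_{M_j=0}\,(\nu_{k,j}-\mu_{k,j})^2\Big)^{1/2}\Bigg].
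$$

By Jensen's inequality, we may move the expectation inside the square root. The result follows because $M_j$ is independent of $\nu$ and $\mathbb P(M_j=0)=1-\eta$. □

### C.2 Proof of Theorem 3.2

*Proof.* Fix $k$ and $j$. By Assumptions 1 to 3, $N:=N_{k,j}\sim\mathcal B(n,\frac{1-\eta}2)$. Thus $\mathbb P(N=0)=(\frac{1+\eta}2)^n$, and Lemma A.1 gives

$$
(1-\eta)\,\mathbb E\Big[\frac{\mathbb 1_{N>0}}N\Big]\le\frac4{n+1}.\tag{4}
$$

Condition on $(M_i,Y_i)_{i\in[n]}$. If $N=0$, then $\widehat\mu_{k,j}=0$. Otherwise, by Assumptions 1 and 2, $\widehat\mu_{k,j}$ is the average of $N$ independent $\mathcal N(\mu_{k,j},\Sigma_{j,j})$ variables. Therefore

$$
\mathbb E\big[(\widehat\mu_{k,j}-\mu_{k,j})^2\big]=\mu_{k,j}^2\,\mathbb P(N=0)+\Sigma_{j,j}\,\mathbb E\Big[\frac{\mathbb 1_{N>0}}N\Big].\tag{5}
$$

Multiply by $1-\eta$, sum over $j$, and use (4) together with $\Sigma_{j,j}\le\rho\lambda_{\min}(\Sigma)$:

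$$
(1-\eta)\sum_{j=1}^d\mathbb E\big[(\widehat\mu_{k,j}-\mu_{k,j})^2\big]\le\Big(\frac{1+\eta}2\Big)^n\|\mu\|_\infty^2\,d\,(1-\eta)+\frac{4\rho d\,\lambda_{\min}(\Sigma)}{n+1}.
$$

Inserting this in Proposition 3.1 gives the bound. Its first term decays geometrically in $n$, which yields the last assertion. □

### C.3 Proof of Corollary 3.3

*Proof.* Let $x:=\rho d/(n+1)$. We may assume $x\le1/9$, since the claimed bound otherwise exceeds $1$.

For the analysis only, let $\nu_{k,j}:=\widehat\mu_{k,j}$ if $N_{k,j}>0$, and $\nu_{k,j}:=\mu_{k,j}$ otherwise. For $\nu$, the first term of (5) vanishes, so the computation of Appendix C.2 gives $L(h_\nu)-L(h^\star)\le4\sqrt{x/(2\pi)}$.

The predictions $\widehat h(Z)$ and $h_\nu(Z)$ agree unless $M_j=0$ and $N_{k,j}=0$ for some pair $(k,j)$. By a union bound and Lemma A.1, this event has probability at most

$$
\sum_{k,j}(1-\eta)\,\mathbb E\Big[\frac1{N_{k,j}+1}\Big]\le\frac{4d}{n+1}\le4x\le\frac43\sqrt x .
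$$

We conclude with $4/\sqrt{2\pi}+4/3<3$. □

### C.4 Proof of Theorem 3.4

*Proof.* We use standard hard-thresholding estimates, in the spirit of Donoho and Johnstone (1994). Given $N_{k,j}=N>0$, we have $\widehat\mu_{k,j}\sim\mathcal N(\mu_{k,j},v)$ with $v=\sigma^2/N$, and the threshold is $t=2\sqrt{v\log d}$.

- If $\mu_{k,j}\ne0$, we use $|\widetilde\mu_{k,j}-\widehat\mu_{k,j}|\le t$. The conditional mean squared error is then at most $2v+2t^2=2v(1+4\log d)$.
- If $\mu_{k,j}=0$, Cauchy–Schwarz and the Gaussian tail bound show that it is at most $(3v^2)^{1/2}(2e^{-t^2/(2v)})^{1/2}=\sqrt6\,v/d$.

If $N_{k,j}=0$, the squared error is $\mu_{k,j}^2$. Summing over $j$ and using (4),

$$
(1-\eta)\sum_{j=1}^d\mathbb E\big[(\widetilde\mu_{k,j}-\mu_{k,j})^2\big]\le s(1-\eta)\|\mu\|_\infty^2\Big(\frac{1+\eta}2\Big)^n+\frac{4\sigma^2}{n+1}\big(2s(1+4\log d)+\sqrt6\big).
$$

Since $s\ge1$ and $d\ge2$, Proposition 3.1 gives the result. □

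### C.5 Proof of Theorem 3.5

*Proof.* Applying Lemma B.1 conditionally on $\mathcal D_n^\star$ and on $M=m$ yields

$$
L(\widetilde h)-L(h^\star)\le\frac1{\sqrt{2\pi}}\sum_{m:\,p_m>0}\ \sum_{k=\pm1}p_m\,\mathbb E\big\|\Sigma_m^{-1/2}(\widetilde\mu_{m,k}-\mu_{m,k})\big\|.
$$

Fix $m$ and $k$, and write $N:=N_{m,k}\sim\mathcal B(n,p_m/2)$. Given $N$, on the event $N>n\tau$, the vector inside the norm is $\mathcal N(0,I/N)$ in dimension at most $d$. The expectation is thus at most $A+B\,\|\Sigma_m^{-1/2}\mu_{m,k}\|$, where

$$
A:=\mathbb E\big[\sqrt{d/N}\,\mathbb 1_{N>n\tau}\big],\qquad B:=\mathbb P(N\le n\tau).
$$

If $N>n\tau$, then $N\ge N^2/n>n\tau^2\ge d$. Hence $A\le1$, and clearly $B\le1$. Moreover, Jensen's inequality, Lemma A.1 and $n\tau\ge1$ give

$$
p_mA\le p_m\sqrt{\frac{4d}{(n+1)p_m}}\le2\tau,\qquad
p_mB\le p_m\,\mathbb E\Big[\frac{n\tau+1}{N+1}\Big]\le\frac{2(n\tau+1)}{n+1}\le4\tau .
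$$

Therefore $p_mA\le2(\tau\wedge p_m)$ and $p_mB\le4(\tau\wedge p_m)$. Summing over $m$ and $k$ completes the proof. □
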